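# Defocus Improves Restoration from Partial Convolution Data: the Sharp Exponent 3/5 for Images of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a bounded image of bounded variation on a zero background can be restored when it is blurred, recorded on $N$ pixels, and only about $m$ random pixels survive impulsive noise. The blur is fixed and known, and the surviving values are exact up to a round-off error $m^{-A}$, with $A\ge 6/5$ fixed. Without blur, or with any polygonal aperture, the minimax squared error is at least of order $m^{-1/2}$. For the disk kernel, and for every smooth symmetric aperture of positive curvature, we prove that it equals $(m^{-3/5}+N^{-1/2})\,m^{o(1)}$. Defocus therefore improves the restoration by a power of $m$. The rate persists when nearly $m^{6/5}$ undetected impulses are mixed with the clean pixels, provided they are independent and have bounded densities. In particular, a noise ratio of $1-N^{-1/6+o(1)}$ still allows the accuracy of a complete focused image up to logarithms, and the exponent $1/6$ is optimal.

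**Keywords:** partial convolution, total variation, impulsive noise, minimax rate, $L^p$-improving estimate.

**AMS classification (2020):** 94A08, 62G05, 42B20, 65J22

## 1 Introduction

We study the restoration of a blurred image in which almost all pixels have been destroyed by impulsive noise. Let $I=[-1,1]^2$, and let the original image $\bar x$ belong to
$$\mathcal X=\{x:\mathbb R^2\to[-1,1]\ :\ x=0\text{ outside }I,\ \ \mathrm{TV}(x)\le1\}.$$
The blur is $Kx=|B|^{-1}1_B*x$, where $B\subset I$ is a fixed aperture. A disk gives the defocus kernel and a square gives the average kernel. We call $B$ *round* if it is a convex body, $B=-B$, and $\partial B$ is $C^\infty$ with positive curvature.

The blurred image is supported in $Q=[-2,2]^2$, which is divided into $N$ equal square pixels. Write $[u]_i$ for the mean of $u$ over pixel $i$. We observe an index set $\Omega$ and values $f_i$, $i\in\Omega$, generated independently for each pixel:
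$$\textbf{Partial data model}\quad\begin{cases} i\in\Omega,\ f_i=[K\bar x]_i+e_i&\text{with probability } m/N,\\ i\in\Omega,\ f_i\text{ is an impulse}&\text{with probability } m'/N,\\ i\notin\Omega&\text{otherwise.}\end{cases}\tag{1.1}$$
Pixels of the first kind are called *clean*, and we are not told which they are. The round-off errors are arbitrary nonrandom numbers with $|e_i|\le m^{-A}$, where $A\ge6/5$ is fixed. Each impulse has an unknown density bounded by a constant $D\ge1/2$, so the noise may be biased.

The case $m'=0$ describes perfect detection of impulses, and $m'=N-m$ describes no detection. The minimax error is
$$\mathcal R=\inf_{\hat x}\ \sup\ \mathbb E\|\hat x-\bar x\|_2^2,$$
where the supremum is over $\bar x\in\mathcal X$, the round-off errors and the impulse densities.

Shen and Ji [16] restore images from data of this kind with a partial convolution model. Their experiments vary the noise ratio, the contamination of $\Omega$ and the kernel. We ask what the best possible accuracy is in terms of these three quantities.

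For a round aperture and $m'\le m^{6/5}(\log m)^{-C}$, with a suitable constant $C$, we prove
$$\mathcal R=\big(m^{-3/5}+N^{-1/2}\big)\,m^{o(1)}\qquad(m\to\infty).\tag{1.2}$$
The upper bound loses only a power of $\log m$. In contrast, $\mathcal R\ge c\,m^{-1/2}$ when there is no blur or the aperture is a polygon, even if $m'=0$. Thus about $N^{5/6}$ clean pixels of a defocused image, hidden among impulses, give the same error exponent as all $N$ pixels of a focused one.

Section 2 recalls earlier work. Section 3 gives the restoration method and proves the upper bound. Section 4 proves the lower bounds and compares the kernels, and Section 5 concludes.

## 2 Brief review on existing results

Two-stage methods discard suspicious pixels and then deblur from the others [3, 5]. Shen and Ji [16] use
$$\textbf{Partial TVL1 model}\qquad \min_x\ \mathrm{TV}(x)+\mu\|P_\Omega(Kx-f)\|_1,\tag{2.1}$$
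where $P_\Omega$ is restriction to $\Omega$. They analyze the convergence of a linearized ADMM for (2.1), and assess the distance to the true image experimentally.

Error bounds are known for related problems. Without blur, Cai, Choi and Wei [4] bound the mean squared error of TV completion by $O(\sqrt{s/m}\,\log^{3/2}N)$ for bounded images with $s$ nonzero gradient entries. Hohage and Werner [8] give rates for $L^1$ data fitting under impulsive noise. Bernstein and Fernandez-Granda [2] prove exact deconvolution of separated spikes from samples with outliers.

The closest setting is that of Alberti, Felisi, Santacesaria and Trapasso [1]. They give recovery bounds from random point samples of a wavelet-sparse or cartoon image blurred by a Bessel kernel. That kernel is singular at one point and has no Fourier zeros. Our kernels are singular along a curve, and we make use of their zeros.

One could also interpolate $K\bar x$ first and then deblur. For a round aperture, $K\bar x$ has almost two derivatives in $L^2$. Even two derivatives give only the sampling error $m^{-1}$ [10], which the stability estimate (3.6) below turns into $m^{-1/2}$. This route shows no gain from blur.

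Convolution is known to help subsampling when the kernel is random or specially coded [12, 14]. The kernel in (1.2) is an ordinary fixed low-pass filter. To our knowledge, the exponent $3/5$ and its dependence on curvature are new.

Several ingredients of our proof are classical. We use the $L^p$-improving estimate of Strichartz and Littman [11, 18] and the geometry of Knapp's example. Fresh data at each iteration are used as in the golfing scheme [6], and the final majority vote is as in [13]. Identities linking means over radii in arithmetic progression go back to John [9].

## 3 Our method

In this section $B$ is round and $m$ is sufficiently large. We write $\|\cdot\|$ and $\|\cdot\|_Q$ for the norms of $L^2(\mathbb R^2)$ and $L^2(Q)$, and $\|\cdot\|_{(s)}$ for the Sobolev norm of order $s$. Constants, including those in $\lesssim$, depend only on $B$ and $D$.

The method uses two sources of information. The part of the residual with small amplitude is sampled evenly enough for the TV constraint to control the sampling noise. The part with large amplitude occupies a small set. It is recovered from a redundancy of blurred images, expressed by the operator $T$ below, followed by shrinkage.

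**Operators.** Let $H(\xi)=\max_{z\in B}\xi\cdot z$ and $\vartheta=H-3\pi/4$. Let $|\cdot|_B$ be the norm with unit ball $B$, and fix an odd integer $q>\max\{|z|_B:z\in[-3,3]^2\}$. Define $T$ as the Fourier multiplier
$$T(\xi)=-2\sum_{l=1}^q(-1)^l\cos(2l\vartheta(\xi)).$$
Let $\chi$ be smooth and radial, with $0\le\chi\le1$, $\chi=1$ for $|\xi|\le1$ and $\chi=0$ for $|\xi|\ge2$. Let $P_\lambda$ be the multiplier $\chi(\xi/\lambda)$, and put
$$\Delta_\lambda=P_\lambda-P_{\lambda/2},\qquad \tilde\Delta_\lambda=P_{2\lambda}-P_{\lambda/4}.$$
Then $\tilde\Delta_\lambda\Delta_\lambda=\Delta_\lambda$. These operators and $K$ are self-adjoint and uniformly bounded on $L^2$. Soft shrinkage is $\mathrm{shr}_t(s)=\mathrm{sgn}(s)(|s|-t)_+$.

**Parameters.** Let $\kappa=19/20$, and let $r$ be the least integer with $\kappa^r\log m\le1$. The number $\beta\in(0,1/2]$ is a small constant fixed in the proofs. The constants in Lemmas 3.1–3.5 do not depend on it. Set
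$$\gamma=\beta^{2r+2},\quad J=\lceil4\gamma^{-2}\log m\rceil,\quad L=(J+1)^2,\quad \epsilon_*=L^6(m^{-6/5}+N^{-1}).$$
Since $r=O(\log\log m)$, we have $\log^2m\le L\le(\log m)^{O(1)}$. Put $p=m/N$, $M=m/L$ and $\Gamma=m'/m$. We assume
$$\Gamma\le m^{1/5}L^{-5}.\tag{3.1}$$

**Batches.** Partition $Q$ into rectangular *cells* having between $\sqrt L$ and $2\sqrt L$ pixels on each side. In each cell label $L$ distinct pixels $0,\dots,L-1$. The pixels with a given label form a *batch*. Different batches carry independent data.

**Initialization.** Let $\tau=Lm^{-1/2}$ and $\sigma=(1+3/|B|)\tau$. Divide $Q$ into equal square windows of side between $\tau$ and $2\tau$. For each window, choose an interval of length $2\sigma$ containing at least ten observed values of batch $0$ from that window. Let $g$ equal its midpoint on the window, and define the compact convex set
$$\mathcal C=\{x\in\mathcal X:\ |Kx-g|\le2\sigma\text{ on }Q\}.$$

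**One step.** Given $x\in\mathcal C$ and a scale $\epsilon\in[\epsilon_*,64\sigma]$, put
$$s_k=(\epsilon^{1/2})^{\kappa^k}\quad(0\le k\le r),\qquad s_k=(L^2\epsilon^{-1/8})^{\kappa^{2r+1-k}}\quad(r<k\le2r+1).$$
Let $t_k=\epsilon^{3/4}s_k$ and $t_{-1}=0$. Let $\lambda_k$ be the largest power of two not exceeding $L\epsilon^{-1/2}\min(s_k,1)^{1/2}$, and write
$$\mu=\lambda_0,\qquad\Lambda=\lambda_{2r+1},\qquad T_k=T(P_{\lambda_k}-P_\mu).$$
Note that $T_0=0$, and that $\lambda_k=\Lambda$ for $k>r$.

Take an unused batch. On the cell of its pixel $i$, set $R=f_i-[Kx]_i$ if $i\in\Omega$ and this number has modulus at most $5\sigma$. Set $R=0$ everywhere else. Define
$$\begin{aligned}R_k&=p^{-1}R\,1_{\{t_{k-1}<|R|\le t_k\}},\\ d_k&=P_\mu R_k+\mathrm{shr}_{t_{k-1}/L}(T_kR_k)+(P_\Lambda-P_{\lambda_k})R_k,\qquad d=\sum_{k=0}^{2r+1}\beta^kd_k.\end{aligned}\tag{3.2}$$
The new iterate is
$$x^+=\arg\min_{y\in\mathcal C}\|Ky-Kx-\gamma d\|_Q^2.\tag{3.3}$$
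This convex problem involves the full convolution $K$ and no mask.

> **Algorithm 1: Restoration by amplitude splitting**
>
> 1. Compute $\mathcal C$ from batch $0$. Let $x^1$ minimize $\|Kx\|$ over $\mathcal C$.
> 2. For $j=1,\dots,J$, obtain $x^{j+1}$ from $x^j$ by (3.2)–(3.3), using a new batch and the scale $\epsilon_j=\max\{64\sigma(1-\gamma^2)^{(j-1)/2},\epsilon_*\}$.
> 3. Perform step 2 a total of $J$ times, always starting from $x^1$. Return a final iterate $\hat x$ such that $\|K(\hat x-x)\|\le2\epsilon_*$ for more than half of the $J$ final iterates $x$.
>
> If a required object does not exist, return $\hat x=0$.

The analysis uses three standard facts. Put $w_{\lambda,l}(z)=(1+\lambda\,\big||z|_B-l\big|)^{-3}$.

**(F1)** [7] The multiplier of $K$ is $\widehat K(\xi)=a(\xi)\cos\vartheta(\xi)+O(|\xi|^{-5/2})$ for $|\xi|\ge1$. Here $a$ is positive, smooth away from $0$, and homogeneous of degree $-3/2$.

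**(F2)** Fix $\psi\in C_c^\infty(\mathbb R^2\setminus\{0\})$ and $l>0$. For $\lambda\ge1$, the kernel of the multiplier $\psi(\xi/\lambda)e^{\pm ilH(\xi)}$ is $O(\lambda^{3/2}w_{\lambda,l})$. On compact sets disjoint from $\{|z|_B=l\}$, the kernel and each of its derivatives are $O(\lambda^{-n})$ for every $n$. This follows from stationary phase on the curve $H=1$ and integration by parts; see [17, §1.2].

**(F3)** [11, 18] Convolution with a smooth measure on $\partial B$ maps $L^{3/2}$ boundedly into $L^3$.

Writing $w_{\lambda,l}^2$ as an integral of dilates of such a measure gives, for fixed $l$,
$$\|w_{\lambda,l}^2*v\|_3\lesssim\|v\|_{3/2}\int_0^\infty\frac{s^{1/3}\,ds}{(1+\lambda|s-l|)^6}\lesssim\lambda^{-1}\|v\|_{3/2}.\tag{3.4}$$

**Lemma 3.1** *If $h\in L^2$ is supported in $I$, then*
$$\|h\|_{(-3/2)}\lesssim\|Kh\|.\tag{3.5}$$
*If $h\in\mathcal X-\mathcal X$ and $\lambda\ge1$, then*
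$$\|h\|^2+\|\nabla Kh\|\lesssim\|Kh\|^{1/2},\qquad\|(1-P_\lambda)Kh\|\lesssim\lambda^{-2},\qquad\|\tilde\Delta_\lambda h\|_{6/5}\lesssim\lambda^{-1/6}\|Kh\|^{1/3}.\tag{3.6}$$

**Proof:** Since $q$ is odd,
$$1=2\cos^2(q\vartheta)-\cos(2q\vartheta)\le2q^2\cos^2\vartheta-\cos(2q\vartheta).$$
Multiply by $(1-\chi)|\xi|^{-3}|\hat h|^2$ and integrate. By (F1), the first term on the right contributes $O(\|Kh\|^2+\|h\|_{(-5/2)}^2)$. The second has the form $\langle h,G*h\rangle$. By (F2) and a dyadic decomposition, $G$ is smooth near $I-I$, so this term is $O(\|h\|_{(-5/2)}^2)$. Hence
$$\|h\|_{(-3/2)}\lesssim\|Kh\|+\|h\|_{(-5/2)}.$$
If (3.5) failed, Rellich's theorem would now give a nonzero distribution $h$ supported in $I$ with $Kh=0$. This is impossible, because $\widehat K$ and $\hat h$ would be nonzero entire functions with zero product.

For $h\in\mathcal X-\mathcal X$ we have $\|h-P_\lambda h\|_1\lesssim\lambda^{-1}$ and $\|h-P_\lambda h\|_\infty\lesssim1$. Thus $\|h-P_\lambda h\|\lesssim\lambda^{-1/2}$. Since $|\widehat K|\lesssim|\xi|^{-3/2}$, the middle estimate of (3.6) follows. Using (3.5), we also get
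$$\|h\|\lesssim\lambda^{3/2}\|Kh\|+\lambda^{-1/2},\qquad\|\nabla Kh\|\lesssim\lambda\|Kh\|+\lambda^{-1}.$$
Taking $\lambda\asymp\|Kh\|^{-1/2}$ proves the first estimate. The last follows from $\|v\|_{6/5}\le\|v\|_1^{2/3}\|v\|^{1/3}$, with $\|\tilde\Delta_\lambda h\|_1\lesssim\lambda^{-1}$ and $\|\tilde\Delta_\lambda h\|\lesssim\lambda^{3/2}\|Kh\|$. □

The next lemma expresses the redundancy. On blurred images $T$ acts like the identity at high frequencies, although its kernel is spread along curves.

**Lemma 3.2** *Let $1\le\mu\le\lambda$ be powers of two, and let $u=Kh$ with $h\in L^2$ supported in $I$. Then*
$$\|(1-T)(P_\lambda-P_\mu)u\|_Q\lesssim\mu^{-1}\|u\|.$$
*The kernel $G$ of $T(P_\lambda-P_\mu)$ satisfies $\|G\|_\infty\lesssim\lambda^{3/2}$ and $\|G^2*v\|_3\lesssim\lambda^2\|v\|_{3/2}$ for $v\ge0$.*

**Proof:** A telescoping sum gives $(1-T(\xi))\cos\vartheta=-\cos((2q+1)\vartheta)$. By (F1), the multiplier of $(1-T)(P_\lambda-P_\mu)K$ is
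$$-a(\xi)\cos((2q+1)\vartheta)\big(\chi(\xi/\lambda)-\chi(\xi/\mu)\big)+O\big(|\xi|^{-5/2}1_{\{|\xi|\ge\mu\}}\big).$$
By (F2), the kernel of the first term and each of its derivatives are $O(\mu^{-1})$ near $Q-I=[-3,3]^2$. Both terms therefore contribute $O(\mu^{-1}\|h\|_{(-3/2)})$ in $L^2(Q)$, and (3.5) applies.

Next write $G=\sum_\nu G_\nu$, where $G_\nu$ is the kernel of $T\Delta_\nu$ and $\nu\in(\mu,\lambda]$ is dyadic. By (F2), $|G_\nu|\lesssim\nu^{3/2}\sum_{l=1}^qw_{\nu,2l}$. This gives the bound on $\|G\|_\infty$. Minkowski's inequality and (3.4) give
$$\|(G^2*v)^{1/2}\|_6\le\sum_\nu\|(G_\nu^2*v)^{1/2}\|_6\lesssim\sum_\nu\nu\|v\|_{3/2}^{1/2}\lesssim\lambda\|v\|_{3/2}^{1/2}.\qquad\square$$

**Lemma 3.3** *With probability at least $1-1/m$, the function $g$ is defined and $\bar x\in\mathcal C$.*

**Proof:** There are $O(m)$ windows. In each, the expected number of clean pixels of batch $0$ is comparable to $L\ge\log^2m$. By Chernoff's bound, all windows contain at least ten of them, except with probability $O(me^{-cL})$.

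The probability that some window contains ten impulses within $2\sigma$ of each other is
$$O\big(m(\Gamma L)^{10}\sigma^9\big)=O(L^9m^{-3/2}).$$
Exclude both events. Since $K\bar x$ is Lipschitz with constant $1/|B|$, every clean value from a window is within $\sigma$ of $K\bar x$ throughout that window. A suitable interval therefore exists. Any such interval contains a clean value, so $|g-K\bar x|\le2\sigma$. □

We now analyze one step. Until the end of Theorem 3.1, assume that
$$\bar x\in\mathcal C,\qquad u:=K(\bar x-x),\qquad\|u\|\le\epsilon,\tag{3.7}$$
and take expectations over the new batch only.

We have $m^{-6/5}\le\epsilon\le m^{-1/3}$, so a positive power of $\epsilon$ absorbs any fixed power of $L$. From $\epsilon\ge\epsilon_*$ and (3.1),
$$M^{-1}\le L^{-4}\epsilon^{5/6},\qquad\Gamma/M\le\epsilon^{2/3}.\tag{3.8}$$
The definition of $s_k$ gives $e^{-1}\le s_r\le1\le s_{r+1}\le e$ and, for $k\ge1$,
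$$s_k\le L^2\epsilon^{-1/8},\qquad s_k/s_{k-1}\le\epsilon^{-1/40},\qquad\min(s_k,1)^3s_k^2\lesssim s_{k-1}^4.\tag{3.9}$$

Let $\tilde u$ equal $[u]_i+e_i$ on the cell of each batch pixel $i$, and zero outside $Q$. Put $u_k=\tilde u\,1_{\{t_{k-1}<|\tilde u|\le t_k\}}$. A cell has diameter $O(\sqrt{L/N})$ and contains at most $4L$ pixels. Poincaré's inequality on the cells and (3.6) give
$$\|\tilde u-u\|\lesssim LN^{-1/2}\|\nabla u\|+m^{-A}\lesssim\epsilon/L.\tag{3.10}$$

Since $|\tilde u|\le5\sigma$, the cutoff in $R$ never removes a clean value. Impulses contribute at most $D\Gamma\min(t_k,5\sigma)^2$ to $|\mathbb ER_k|$. As $t_k\le L^2\epsilon^{5/8}$, assumption (3.1) gives
$$\|\mathbb ER_k-u_k\|\lesssim\Gamma\,(L^2\epsilon^{5/8})^{8/5}\sigma^{2/5}\lesssim\epsilon/L.\tag{3.11}$$
The remaining error is the sampling noise $\omega_k=R_k-\mathbb ER_k$.

**Lemma 3.4** *For every $k$,*
$$\mathbb E\|P_\mu\omega_k\|^2+\mathbb E\|\mathrm{shr}_{t_{k-1}/L}(T_k\omega_k)\|_Q^2\lesssim\epsilon^2/L^2.\tag{3.12}$$
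*Moreover, let $\zeta=\sum_k\beta^k(P_\Lambda-P_{\lambda_k})\omega_k$. There is a random variable $Z\ge0$ such that*
$$|\langle Kh,\zeta\rangle|\le Z\|Kh\|^{1/3}\quad\text{for all }h\in\mathcal X-\mathcal X,\qquad(\mathbb EZ^6)^{1/6}\lesssim\epsilon^{5/3}/L.\tag{3.13}$$

**Proof:** Put $v_k=p\,\mathbb ER_k^2$. Then $v_k\le u_k^2+D\Gamma t_k^3\,1_Q$. Since $\int|u_k|^3\lesssim t_k\epsilon^2$, (3.8) yields
$$\frac{\|v_k\|_{3/2}}M\lesssim L^{-4}s_k^{2/3}\epsilon^{8/3}+s_k^3\epsilon^{35/12},\qquad\frac{\|v_k\|_1}M\lesssim\epsilon^{17/6}+s_k^3\epsilon^{35/12}.\tag{3.14}$$

For a kernel $G$, the value $(G*\omega_k)(z)$ is a sum of independent centered variables $Y_S$, one for each cell $S$. Since $|S|/p\asymp1/M$, Jensen's inequality on the cells gives
$$|Y_S|\lesssim\frac{t_k\|G\|_\infty}M,\qquad\sum_S\mathbb EY_S^2\lesssim\frac{(G^2*v_k)(z)}M,\qquad\sum_S\mathbb EY_S^6\lesssim\frac{t_k^4(G^6*v_k)(z)}{M^5}.\tag{3.15}$$

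*Low frequencies.* Since $\mu\le L\epsilon^{-1/4}$,
$$\mathbb E\|P_\mu\omega_k\|^2\lesssim\mu^2\|v_k\|_1/M\lesssim L^8\epsilon^{49/24}\lesssim\epsilon^2/L^2.$$

*Middle frequencies.* Suppose $Y$ has variance $V$ and is a sum of independent centered variables bounded by $U$. Bernstein's inequality gives $\mathbb P(|Y|>s)\le2e^{-s^2/(4V)}+2e^{-3s/(4U)}$. Integrating,
$$\mathbb E\,\mathrm{shr}_t(Y)^2\lesssim V^3t^{-4}+U^2e^{-3t/(4U)}.$$
Apply this to $Y=(T_k\omega_k)(z)$ with $k\ge1$ and $t=t_{k-1}/L$. By Lemma 3.2 and (3.15), we may take $U\asymp t_k\Lambda^{3/2}/M$. Then $t/U\gtrsim\epsilon^{1/40-1/12}$, so the exponential term is negligible. Also $\|V\|_3\lesssim\lambda_k^2\|v_k\|_{3/2}/M$. Using (3.14) and (3.9), we obtain
$$\frac{\|V\|_3^3}{t^4}\lesssim\frac{\epsilon^2}{L^2}\,\frac{\min(s_k,1)^3s_k^2}{s_{k-1}^4}+L^{10}\epsilon^{11/4}s_k^5\Big(\frac{s_k}{s_{k-1}}\Big)^4\lesssim\frac{\epsilon^2}{L^2}+L^{20}\epsilon^{81/40}.$$
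This proves (3.12).

*High frequencies.* Only $k\le r$ contributes to $\zeta$. For these indices $s_k\le1$, so the first terms in (3.14) dominate. Since $\langle Kh,\Delta_\nu\omega_k\rangle=\langle\tilde\Delta_\nu h,K\Delta_\nu\omega_k\rangle$, Hölder's inequality and (3.6) allow us to take
$$Z=C\sum_{k\le r}\beta^k\sum_{\lambda_k<\nu\le\Lambda}\nu^{-1/6}\|K\Delta_\nu\omega_k\|_6,$$
with $\nu$ dyadic.

The kernel of $\Delta_\nu$ is a rescaled Schwartz function of mean zero. Hence the kernel of $K\Delta_\nu$ is $O(w_{\nu,1})$, and its sixth power has integral $O(1/\nu)$. Rosenthal's inequality [15] states that
$$\mathbb E\Big(\sum_SY_S\Big)^6\lesssim\Big(\sum_S\mathbb EY_S^2\Big)^3+\sum_S\mathbb EY_S^6.$$
Integrating in $z$ and using (3.15) and (3.4), we get
$$\mathbb E\|K\Delta_\nu\omega_k\|_6^6\lesssim\Big(\frac{\|v_k\|_{3/2}}{\nu M}\Big)^3+\Big(\frac{t_k}M\Big)^4\frac{\|v_k\|_1}{\nu M}.$$
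Therefore
$$\nu^{-1/6}\big(\mathbb E\|K\Delta_\nu\omega_k\|_6^6\big)^{1/6}\lesssim L^{-2}\nu^{-2/3}s_k^{1/3}\epsilon^{4/3}+\nu^{-1/3}s_k^{2/3}\epsilon^{55/36}.$$
The sum over dyadic $\nu\ge\epsilon^{-1/2}s_k^{1/2}$ is $O(L^{-2}\epsilon^{5/3}+\epsilon^{61/36})$. Minkowski's inequality proves (3.13). □

**Lemma 3.5** *If $\beta$ is sufficiently small, then*
$$\mathbb E\langle u,d\rangle\ge c_1\beta^{2r+1}\|u\|^2-C\epsilon^2/L,\qquad\mathbb E\|d-\zeta\|_Q^2\le C_1\|u\|^2+C\epsilon^2/L.$$

**Proof:** Shrinkage is 1-Lipschitz, so (3.11) and (3.12) imply
$$\mathbb E\|\mathrm{shr}_{t_{k-1}/L}(T_kR_k)\|_Q^2\lesssim\|u_k\|^2+\epsilon^2/L^2.\tag{3.16}$$
The same bound holds for $P_\mu R_k$ and for $(P_\Lambda-P_{\lambda_k})\mathbb ER_k$. Summing with the weights $\beta^k$ and using (3.10) proves the second assertion.

For the first, let $W_k=P_\mu+T_k+P_\Lambda-P_{\lambda_k}$. Lemmas 3.1 and 3.2 give
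$$\|W_ku-u\|_Q\lesssim\Lambda^{-2}+\mu^{-1}\epsilon\lesssim\epsilon/L.\tag{3.17}$$
Write $\mathbb Ed_k=W_k\mathbb ER_k+y_k$, where
$$y_k=\mathbb E\big[\mathrm{shr}_{t_{k-1}/L}(T_kR_k)-T_kR_k\big].$$
The operator $W_k$ is self-adjoint and $\mathbb ER_k$ is supported in $Q$. Thus (3.10), (3.11) and (3.17) show that
$$\langle u,W_k\mathbb ER_k\rangle=\|u_k\|^2+O(\epsilon^2/L).$$

We have two bounds on $y_k$. Pointwise, $|y_k|\le t_{k-1}/L$. By (3.16) and (3.11), also $\|y_k\|_Q\lesssim\|u_k\|+\epsilon/L$. Use the first where $|\tilde u|>t_{k-1}$, so that $|\tilde uy_k|\le\tilde u^2/L$ there, and the second elsewhere. With (3.10), this gives
$$|\langle u,y_k\rangle|\lesssim\|u_k\|\Big(\sum_{l<k}\|u_l\|^2\Big)^{1/2}+\epsilon^2/L.$$
Consequently
$$\mathbb E\langle u,d_k\rangle\ge\tfrac12\|u_k\|^2-C_2\sum_{l<k}\|u_l\|^2-C\epsilon^2/L.$$
Choose $\beta$ with $C_2\beta/(1-\beta)\le1/4$, and let $F=\{|\tilde u|>t_{2r+1}\}$. Summing over $k$,
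$$\mathbb E\langle u,d\rangle\ge\tfrac14\sum_k\beta^k\|u_k\|^2-C\epsilon^2/L\ge\tfrac14\beta^{2r+1}\|\tilde u1_{F^c}\|^2-C\epsilon^2/L.\tag{3.18}$$

It remains to show that the residual cannot concentrate on $F$. Chebyshev's inequality gives $|F|\lesssim L^{-4}\epsilon^{3/4}$. The kernel of $W=W_{2r+1}=P_\mu+T_{2r+1}$ is bounded by $C(\mu^2+\Lambda^{3/2})\lesssim L^2\epsilon^{-3/4}$. Hence $\|1_FW(\tilde u1_F)\|\lesssim\epsilon/L^2$. By (3.10) and (3.17),
$$\|\tilde u1_F\|\le\|1_FW\tilde u\|+C\epsilon/L\lesssim\|\tilde u1_{F^c}\|+\epsilon/L.$$
So $\|u\|\lesssim\|\tilde u1_{F^c}\|+\epsilon/L$, and (3.18) gives the first assertion. □

Thus $d$ is on average a descent direction for $\|K(\bar x-x)\|^2$, and the step contracts in mean square.

**Theorem 3.1** *Assume (3.1) and (3.7). If $\beta$ is a sufficiently small constant, then*
$$\mathbb E\|K(\bar x-x^+)\|^2\le(1-2\gamma^2)\|u\|^2+C\epsilon^2/L.$$

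**Proof:** Let $y=K(x^+-x)$. Since $\bar x\in\mathcal C$, optimality in (3.3) gives $\langle\gamma d-y,u-y\rangle\le0$. Therefore
$$\|u-y\|^2\le\|u\|^2-\|y\|^2-2\gamma\langle d,u\rangle+2\gamma\langle d,y\rangle.$$
By (3.13) and Young's inequality,
$$2\gamma\langle d,y\rangle\le2\gamma\|d-\zeta\|_Q\|y\|+2\gamma Z\|y\|^{1/3}\le\|y\|^2+2\gamma^2\|d-\zeta\|_Q^2+CZ^{6/5}.$$
Take expectations and apply Lemma 3.5 and (3.13). As $\beta^{2r+1}=\gamma/\beta$,
$$\mathbb E\|u-y\|^2\le\big(1-2\gamma^2(c_1/\beta-C_1)\big)\|u\|^2+C\epsilon^2/L.$$
It suffices to require $c_1/\beta\ge C_1+1$. □

Iterating this estimate gives the upper bound in (1.2).

**Theorem 3.2** *Let $B$ be round. There are constants $C,m_0$, depending only on $B$ and $D$, with the following property. If $m\ge m_0$ and $m'\le m^{6/5}(\log m)^{-C}$ in model (1.1), then for each $\bar x\in\mathcal X$ Algorithm 1 satisfies*
$$\|\hat x-\bar x\|^2\le(\log m)^C\big(m^{-3/5}+N^{-1/2}\big)$$
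*with probability at least $1-2/m$. The same bound holds for $\mathcal R$.*

**Proof:** For large $C$ the hypothesis implies (3.1). Condition on batch $0$, assuming the conclusion of Lemma 3.3.

In one run of step 2, put $X_j=\|K(\bar x-x^j)\|^2/\epsilon_j^2$. Since $|K(\bar x-x^1)|\le4\sigma$ and $|Q|=16$, we have $X_1\le1/16$. Also $\epsilon_{j+1}^2\ge(1-\gamma^2)\epsilon_j^2$. Hence, whenever $X_j\le1$, Theorem 3.1 gives
$$\mathbb E[X_{j+1}\mid\text{earlier batches}]\le X_j+C'/L.$$
Stop the sequence when it first exceeds $1$. By Markov's inequality, this happens by time $J+1$ with probability at most $1/16+C'J/L\le1/8$.

Since $(1-\gamma^2)^J\le m^{-4}$, we have $\epsilon_{J+1}=\epsilon_*$. Each run therefore ends with $\|K(\bar x-x^{J+1})\|\le\epsilon_*$ with probability at least $7/8$.

The runs are conditionally independent. By Hoeffding's inequality, more than half succeed, except with probability $e^{-9J/32}\le1/m$. Then $\hat x$ exists in step 3, and its majority contains a successful run. Thus $\|K(\hat x-\bar x)\|\le3\epsilon_*$, and (3.6) gives
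$$\|\hat x-\bar x\|^2\lesssim\epsilon_*^{1/2}\le L^3(m^{-3/5}+N^{-1/2}).$$
The exceptional event contributes $O(1/m)$ to the risk, because $\mathcal X$ is bounded. □

## 4 Lower bounds and comparison of kernels

### 4.1 Preparation

The bounds in this section hold for every $m'$. We take the impulses to be uniform on $[-1,1]$, so that they carry no information. Constants may now also depend on $A$ and on a fixed small number $\eta>0$.

**Lemma 4.1** *Let $\psi_1,\dots,\psi_n$ have disjoint supports and equal $L^2$ norms, and suppose $x_c=\sum_jc_j\psi_j\in\mathcal X$ for all $c\in[-1,1]^n$. Suppose also that $|[Kx_c]_i|\le m^{-A}$ for all such $c$ and all $i$ outside a fixed set of at most $nN/(4m)$ pixels. Then $\mathcal R\ge n\|\psi_1\|^2/(8\pi e)$.*

**Proof:** Let $c$ be uniform on the cube. Choose $e_i=-[Kx_c]_i$ outside the fixed set and $e_i=0$ inside it, and reveal which pixels are clean. With probability at least $1/2$, the set contains at most $n/2$ clean pixels.

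On this event, the data depend on $c$ only through its orthogonal projection $c'$ onto a subspace of dimension $n'\le n/2$. Let $c''$ be the complementary component, of dimension $n''=n-n'$. Gaussian vectors maximize differential entropy for a given second moment, so
$$\mathrm{Ent}(c''\mid c')\ge n\log2-\tfrac{n'}2\log(2\pi e/3)\ge0.$$
If $c''$ can be estimated from $c'$ with mean squared error $v$, the same principle gives $\mathrm{Ent}(c''\mid c')\le\frac{n''}2\log(2\pi e\,v/n'')$. Hence $v\ge n/(4\pi e)$. Orthogonality of the $\psi_j$ completes the proof. □

For round $B$, let $z^\circ$ be its highest point. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ and an integer $\nu\ge1$. For $0<\delta\le\ell\le1$ define the atom
$$\psi(z)=\varphi(z_1/\ell)\,\varphi^{(\nu)}(z_2/\delta).$$
It satisfies $\mathrm{TV}(\psi)\lesssim\ell$ and $\|\psi\|^2\asymp\ell\delta$, with constants depending on $\nu$.

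**Lemma 4.2** *Let $2\delta\le\rho\le1$. Outside two axis-parallel rectangles centered at $\pm z^\circ$, of width $O(\ell+\sqrt\rho)$ and height $2\rho$,*
$$|K\psi|\le C_\nu\Big(\frac\delta{\ell\sqrt\rho}+\frac\delta\rho\Big)^\nu.$$

**Proof:** Let $[g_-(y),g_+(y)]$ be the chord of $B$ at height $y$. By positive curvature, near the top and bottom the endpoints are smooth functions of $(z_2^\circ-|y|)^{1/2}$. Hence $|g_\pm^{(j)}(y)|\le C_j(z_2^\circ-|y|)^{1/2-j}$ for $j\ge1$. We have
$$K\psi(z)=\frac1{|B|}\int\varphi^{(\nu)}(y/\delta)\,\Phi(z_2-y)\,dy,\qquad\Phi(y)=\int_{g_-(y)}^{g_+(y)}\varphi\Big(\frac{z_1-s}\ell\Big)ds,$$
where $\Phi=0$ if there is no chord.

If $\big||z_2|-z_2^\circ\big|\le\rho$, the relevant chords lie within $O(\sqrt\rho)$ of $\pm z^\circ$. So $K\psi(z)=0$ unless $z$ lies in one of the rectangles. Otherwise the chain rule gives, on the range of integration,
$$|\Phi^{(\nu)}|\le C_\nu\sum_{j=1}^\nu\ell^{-j}\rho^{j/2-\nu}\le C_\nu'\big(\ell^{-1}\rho^{-1/2}+\rho^{-1}\big)^\nu.$$
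Integrating by parts $\nu$ times proves the claim. □

### 4.2 Round apertures

**Theorem 4.1** *Let $B$ be round. For every fixed $A\ge6/5$ and $\eta>0$, and all sufficiently large $m$,*
$$\mathcal R\ge m^{-\eta}\big(m^{-3/5}+N^{-1/2}\big).$$

**Proof:** It is enough to obtain each term with a loss $m^{-O(\eta)}$, for small $\eta$.

*The term $m^{-3/5}$.* Put $\ell=\rho=m^{-2/5}$ and $\delta=m^{-3/5-\eta}$. Pack the rectangle $[0,m^{-1/5}]\times[0,m^{-2/5}]$ with $n\asymp m^{2/5+\eta}$ disjoint translates of $c_0m^{-\eta}\psi$. Since $n\ell m^{-\eta}\asymp1$, all $x_c$ belong to $\mathcal X$ when $c_0$ is a small constant.

By Lemma 4.2, $|Kx_c|\lesssim nm^{-\eta\nu}$ outside two rectangles of size $O(m^{-1/5})\times O(m^{-2/5})$. This is at most $m^{-A}$ if $\nu$ is chosen large. Pixels have side at most $4m^{-1/2}$, so the rectangles meet $O(Nm^{-3/5})$ pixels, which is fewer than $nN/(4m)$. Lemma 4.1 gives
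$$\mathcal R\gtrsim m^{-2\eta}n\ell\delta\asymp m^{-3/5-2\eta}.$$

*The term $N^{-1/2}$.* Let $\rho=4N^{-1/2}$ be the pixel side, and put $n=\lfloor m^{2\eta}\rfloor$, $\ell=1$ and $\delta=\rho/n$. Stack $n$ translates $\psi_j$ of $\psi$ in $[0,1]\times[0,\rho]$. Consider $x=\sum_jc_j\psi_j$ with $\max_j|c_j|=c_0/n$, which lies in $\mathcal X$ for small $c_0$. By Lemma 4.2, $|Kx|\lesssim n^{-\nu}$ outside a bounded number of pixel rows.

In each exceptional row, consider the mean of $Kx$ over a pixel-sized square sliding along the row. Its $\nu$th derivative is bounded by $\|\partial_1^\nu x\|_\infty\lesssim1$. Require this mean to vanish at $\lceil m^\eta\rceil$ equally spaced positions spanning the row. These are $O(m^\eta)<n$ homogeneous linear conditions, so a solution with the above normalization exists.

The remainder formula for polynomial interpolation at the $\nu$ nearest positions shows that the mean is $O(m^{-\eta\nu})$ along the whole row. For large $\nu$, every pixel thus has $|[Kx]_i|\le m^{-A}$. With suitable round-off errors, $x$ and $-x$ generate identically distributed data. Hence
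$$\mathcal R\ge\|x\|^2\gtrsim\delta/n^2\gtrsim N^{-1/2}m^{-6\eta}.\qquad\square$$

Theorems 3.2 and 4.1 prove (1.2).

### 4.3 Polygonal apertures and focused images

**Theorem 4.2** *If $B$ is a polygon, or if $K$ is the identity, then $\mathcal R\ge c\,m^{-1/2}$ for $m\ge1$. This holds even without round-off errors.*

**Proof:** Let $\mathcal D$ be the product of the directional derivatives along the edges of $B$. Near an interior point of an edge, $1_B$ is constant in the direction of that edge. So $\mathcal D1_B$ is supported at the vertices. If $K$ is the identity, let $\mathcal D$ be the identity.

Fix a nonzero $\phi\in C_c^\infty((0,1)^2)$, and let $n=\lceil C_3\sqrt m\,\rceil$ with $C_3\ge1$. Place $n$ translates of $c_0(\mathcal D\phi)(n\,\cdot)$ side by side in $[0,1]\times[0,1/n]$. All $x_c$ lie in $\mathcal X$ for small $c_0$.

Moving $\mathcal D$ onto the kernel shows that all $Kx_c$ are supported in a bounded number of fixed translates of this strip. These meet $O(\sqrt N+N/n)=O(N/\sqrt m)$ pixels, with a constant independent of $C_3$. For large $C_3$, Lemma 4.1 applies with all $e_i=0$. It gives $\mathcal R\gtrsim n\cdot n^{-2}\asymp m^{-1/2}$. □

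### 4.4 The critical noise ratio

A complete focused image has minimax error of order $N^{-1/2}$. The lower bound is Theorem 4.2, and the piecewise constant image of pixel values attains it by Poincaré's inequality. We compare this benchmark with a defocused image in which no impulses have been detected.

**Corollary 4.1** *Let $B$ be round and $m'=N-m$, so that the noise ratio is $\mathrm{NR}=1-m/N$. Fix $\eta>0$ and let $m$ be sufficiently large. With $C$ as in Theorem 3.2:*

1. *If $1-\mathrm{NR}\ge N^{-1/6}(\log N)^C$, then $\mathcal R\le2N^{-1/2}(\log N)^C$.*
2. *If $1-\mathrm{NR}\le N^{-1/6-\eta}$, then $\mathcal R\ge N^{-1/2+\eta/2}$, even if all impulses are identified.*

**Proof:** In the first case, $m^{6/5}(\log m)^{-C}\ge N\ge m'$ and $m^{-3/5}\le N^{-1/2}$, so Theorem 3.2 applies. In the second, $m\le N^{5/6-\eta}$. Apply Theorem 4.1 with $\eta/10$ in place of $\eta$; its proof remains valid when the impulses are identified. □

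For a focused image or a polygonal aperture, Theorem 4.2 gives instead $\mathcal R\gtrsim N^{-1/2}(1-\mathrm{NR})^{-1/2}$. There every polynomially small clean fraction worsens the exponent.

## 5 Conclusions

For a round aperture, the optimal squared error from $m$ random clean pixels has exponent $3/5$ until the resolution of the sensor is reached. Focused images and polygonal apertures, including the average kernel, cannot do better than exponent $1/2$. The rate is attained by polylogarithmically many shrinkage and convex deblurring steps, and it tolerates nearly $m^{6/5}$ undetected random impulses of bounded density.

The results are asymptotic, the logarithmic factors are large, and we report no numerical experiments. The upper bound requires accurate clean values and a zero background with the whole blurred image recorded. The lower bound for round apertures uses a round-off error, which may be any fixed negative power of $m$. We have not shown that the minimizer of (2.1) attains the exponent $3/5$. That question remains open, as do the optimal rates under circular boundary conditions or larger additive noise.

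## References

[1] G. S. Alberti, A. Felisi, M. Santacesaria, and S. I. Trapasso. Compressed sensing for inverse problems II: applications to deconvolution, source recovery, and MRI. arXiv:2501.01929, 2025.

[2] B. Bernstein and C. Fernandez-Granda. Deconvolution of point sources: a sampling theorem and robustness guarantees. arXiv:1707.00808, 2017.

[3] J.-F. Cai, R. H. Chan, and M. Nikolova. Two-phase approach for deblurring images corrupted by impulse plus Gaussian noise. *Inverse Probl. Imaging*, 2(2):187–204, 2008.

[4] J.-F. Cai, J. K. Choi, and K. Wei. Approximation theory of total variation minimization for data completion. arXiv:2207.07473, 2022.

[5] R. H. Chan, Y. Dong, and M. Hintermüller. An efficient two-phase $L^1$-TV method for restoring blurred images with impulse noise. *IEEE Trans. Image Process.*, 19(7):1731–1739, 2010.

[6] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 57(3):1548–1566, 2011.

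[7] C. S. Herz. Fourier transforms related to convex sets. *Ann. of Math.*, 75:81–92, 1962.

[8] T. Hohage and F. Werner. Convergence rates for inverse problems with impulsive noise. arXiv:1308.2536, 2013.

[9] F. John. *Plane Waves and Spherical Means Applied to Partial Differential Equations*. Interscience, New York, 1955.

[10] D. Krieg, E. Novak, and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. arXiv:2108.02055, 2021.

[11] W. Littman. $L^p$–$L^q$ estimates for singular integral operators arising from hyperbolic equations. *Proc. Sympos. Pure Math.*, 23:479–481, 1973.

[12] R. F. Marcia and R. M. Willett. Compressive coded aperture superresolution image reconstruction. *Proc. IEEE ICASSP*, 2008.

[13] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] J. Romberg. Compressive sensing by random convolution. *SIAM J. Imaging Sci.*, 2(4):1098–1128, 2009.

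[15] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8:273–303, 1970.

[16] Y. Shen and L. Ji. Partial convolution for total variation deblurring and denoising by new linearized alternating direction method of multipliers with extension step. Manuscript.

[17] C. D. Sogge. *Fourier Integrals in Classical Analysis*. Cambridge University Press, 1993.

[18] R. S. Strichartz. Convolutions with kernels having singularities on a sphere. *Trans. Amer. Math. Soc.*, 148:461–471, 1970.
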